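# Privacy of Ladder Functions using Shortest Routes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ladder framework of Zhang, Cormode, Procopiuc, Srivastava and Xiao releases subgraph counts under pure differential privacy, with noise adapted to the input graph. Its guarantee rests on one theorem: the quality function built from a ladder function has sensitivity at most one. The original proof is a case analysis, and the shortest later proof we know is a calculation with partial sums. In this paper, we compare neighboring graphs without cases or calculation. The rung of an output is the number of jumps needed to reach it from the true answer, and a route for one graph becomes a route for its neighbor when we write the neighbor's answer in front. This proves the bound for every integer-valued query and every ladder function, with equality when the query is not constant. It also gives $\varepsilon$-differential privacy of the original sampler, for the integer and eventually constant widths on which that sampler runs. Compared with the partial-sum proof, the gain is in structure rather than length.

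**Categories and Subject Descriptors:** H.2.7 [Database Administration]

**Keywords:** Differential privacy; ladder functions; inverse sensitivity

## 1. INTRODUCTION

Counts of triangles, stars and cliques are among the first things an analyst asks about a network. When the edges record private relationships, the counts must be perturbed before they are published. One edge can lie in very many copies of a subgraph, so noise calibrated to the worst graph may swamp the answer on a typical one.

The ladder framework [11] responds by letting the noise depend on the input. It arranges the integers in *rungs* around the true answer, and makes an integer less likely by a fixed factor for each rung that it lies further out. The widths of the rungs depend on the private graph, so privacy needs proof. One must show that changing an edge moves no integer by more than one rung.

In this paper, we show that no estimate is needed for this step. Once the widths are read as limits on the sizes of successive jumps, the two conditions defining a ladder function say that a new jump may be made first, and that every old jump may wait one turn.

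### 1.1 Our Contributions

We reprove the main result of [11], which is its Theorem 4.2 combined with its Theorem 3.1. The terms are defined in Sections 2–4.

**MAIN THEOREM.** *Let $f$ be an integer-valued graph query, let $I_t(g)$ be a ladder function of $f$, and let $q$ be its ladder quality. Then $\Delta_q\le 1$, with equality if $f$ is not constant. If the widths are integers and equal a constant $C$ for all $t\ge M$, then Algorithm 1 with $\Delta=1$ is $\varepsilon$-differentially private for every $\varepsilon>0$.*

Two of these conditions are tacit in [11]. A constant query can have $\Delta_q=0$, and the sampler uses the widths to count integers.

Our proof has three features:

1. It treats all outputs alike, whatever their rung and side.
2. It compares neighboring graphs by quoting the two hypotheses, with no arithmetic.
3. It assumes no outside result, not even the privacy of the exponential mechanism.

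**Outline of the Argument.** Section 2 fixes notation. Section 3 describes rungs by routes (Lemma 3.1) and reduces privacy to a bound on $\Delta_q$ in the standard way (Theorem 3.1). Section 4 proves that bound (Theorem 4.2). These three statements are the entire proof of the Main Theorem. Section 4 also recovers the other two general theorems of [11], on minimality and convergence. Section 5 applies the argument, and Section 6 compares it with earlier proofs.

### 1.2 Previous Work on Ladder Privacy

Zhang et al. [11] distinguish whether an output is the true answer, lies on the first rung, or lies on a later rung. In each case they bound its position on the neighboring ladder from above and below. Outputs on the other side of the true answer are handled by symmetry.

Asi and Duchi [1] introduce an approximate inverse sensitivity mechanism for vector-valued queries. In one dimension, its hypotheses and score are those of the ladder framework, up to indexing and sign. Its sensitivity bound follows by shifting the index in a sum of widths and applying the triangle inequality; see Durfee [4, Lemma 5.1], who also interprets the bound as a containment of balls. This *sum argument* is the simplest earlier proof we know, and we write it out in Section 6.

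We borrow two ideas. The shift by one index occurs in all these proofs, starting with [11]. Prefixing a step to a path is the usual reason that distance to a set changes by at most one between adjacent points. Applied to paths of *datasets*, this is the folklore argument behind the exact inverse sensitivity mechanism [2, 6, 8]. Our contribution is to apply it to paths of *outputs* whose jump limits vary with time.

## 2. PRELIMINARIES

Table 1 collects our notation, most of which follows [11].

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\mathcal G_n$ | simple graphs on the nodes $1,\dots,n$ |
| $d(g,g')$ | number of node pairs on which $g,g'$ differ |
| $f$ | a query $\mathcal G_n\to\mathbb Z$ |
| $I_t(g)$ | width of rung $t+1$ |
| $r(g,k)$ | rung of the output $k$ |
| $q(g,k)$ | quality of $k$, equal to $-r(g,k)$ |

### 2.1 Differential Privacy

Graphs $g,g'$ are *neighbors* if $d(g,g')\le1$. This relation is symmetric, and every graph is its own neighbor.

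**DEFINITION 2.1 ($\varepsilon$-DIFFERENTIAL PRIVACY [5]).** *An algorithm $\mathcal A$ with countably many outputs is $\varepsilon$-differentially private if $\Pr[\mathcal A(g)=k]\le e^{\varepsilon}\Pr[\mathcal A(g')=k]$ for all neighbors $g,g'$ and all outputs $k$.*

### 2.2 Local Sensitivity

**DEFINITION 2.2 (SENSITIVITIES [5, 9]).** *The local sensitivity of $f$, its local sensitivity at distance $t$, and its global sensitivity are*

$$LS(g)=\max_{g':\,d(g,g')\le1}|f(g)-f(g')|,\qquad LS(g,t)=\max_{h:\,d(g,h)\le t}LS(h),\qquad GS=\max_g LS(g).$$

## 3. OVERVIEW OF THE PROOF

In this section the widths $I_0(g),I_1(g),\dots$ are arbitrary nonnegative reals. We identify the properties that make the sampler private, and establish them in Section 4.

### 3.1 Reading Rungs as Routes

**DEFINITION 3.1 (LADDER QUALITY [11]).** *Rung $0$ of $g$ is $\{f(g)\}$. For $u\ge1$, rung $u$ consists of the integers $k$ with*

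$$\sum_{t<u-1}I_t(g)<|k-f(g)|\le\sum_{t<u}I_t(g).$$

*Let $r(g,k)$ be the index of the rung containing $k$, or $\infty$ if there is none. The ladder quality is $q(g,k)=-r(g,k)$.*

Now picture a walker who starts at the true answer and may jump a distance of at most $I_t(g)$ on turn $t$.

**DEFINITION 3.2 (ROUTE).** *A $g$-route with $u\ge0$ jumps is a list of reals $y_0,\dots,y_u$ with $y_0=f(g)$ and $|y_{t+1}-y_t|\le I_t(g)$ for $0\le t<u$.*

**LEMMA 3.1.** *$r(g,k)$ is the least number of jumps in a $g$-route ending at $k$, or $\infty$ if there is no such route.*

PROOF. Turn $t$ extends the interval of reachable points by $I_t(g)$ at each end. The integers gained are exactly those of rung $t+1$. □

The sensitivity $\Delta_q$ is the least $\Delta\ge0$ for which the following holds. When $q$ is finite, symmetry makes it the largest value of $|q(g,k)-q(g',k)|$ over neighbors $g,g'$ and integers $k$.

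**PROPERTY 3.1 (SMALL LEAP).** *$r(g',k)\le r(g,k)+\Delta$ for all neighbors $g,g'$ and all integers $k$.*

### 3.2 Sampling from the Rungs

There are infinitely many rungs, so the sampler of [11] handles the distant ones together. This calls for a second property.

**PROPERTY 3.2 (REGULAR STEP).** *The widths are integers, and $I_t(g)=C$ for all $t\ge M$.*

Algorithm 1 restates that sampler. Its parameter $\Delta>0$ is set to $\Delta_q$ in [11].

> **Algorithm 1** (the ladder sampler [11])
>
> 1. Put $p=e^{-\varepsilon/(2\Delta)}$, $W_0=1$, and $W_u=2I_{u-1}(g)\,p^u$ for $1\le u\le M$.
> 2. Put $W_*=2Cp^{M+1}/(1-p)$.
> 3. Draw $u\in\{0,\dots,M,*\}$ with probability proportional to $W_u$.
> 4. If $u=*$, draw $i\ge0$ with probability $(1-p)p^i$ and set $u=M+1+i$.
> 5. Return a uniformly random integer from rung $u$.

**Privacy guarantee.** Algorithm 1 is an instance of the exponential mechanism of McSherry and Talwar [7]. Their argument gives the next theorem, whose proof we include in Appendix A.

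**THEOREM 3.1.** *Under Properties 3.1 and 3.2, with $\Delta>0$, Algorithm 1 is $\varepsilon$-differentially private.*

## 4. LADDER FUNCTIONS

We now bring in the hypotheses that tie together the widths of neighboring graphs.

**DEFINITION 4.1 (LADDER FUNCTION [11]).** *$I_t(g)$ is a ladder function of $f$ if, for all neighbors $g,g'$ and all $t\ge0$,*

*(a) $|f(g)-f(g')|\le I_0(g')$;*

*(b) $I_t(g)\le I_{t+1}(g')$.*

Condition (a) is the requirement $LS\le I_0$ written out. Taking $g'=g$ shows that the widths are nonnegative, so Section 3 applies.

We first record the basic example, which is Theorem 4.1 of [11].

**THEOREM 4.1.** *$LS(g,t)$ is a ladder function of $f$, and $LS(g,t)\le I_t(g)$ for every ladder function $I_t(g)$ of $f$.*

PROOF. $LS(g,t)$ is the maximum of $LS(g_t)$ over lists $g=g_0,g_1,\dots,g_t$ in which consecutive graphs are neighbors. Taking $t=0$ gives (a), and writing $g'$ in front of such a list gives (b). For any ladder function and any such list,

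$$LS(g_t)\le I_0(g_t)\le I_1(g_{t-1})\le\dots\le I_t(g_0).\qquad\square$$

### 4.1 Bounding $\Delta_q$

The next proof is the core of the paper.

**THEOREM 4.2.** *For every ladder function of $f$ we have $\Delta_q\le1$, with equality if $f$ is not constant.*

PROOF. Let $g,g'$ be neighbors. Take any $g$-route ending at $k$, and write $f(g')$ in front of it:

$$f(g'),\ \underbrace{f(g),\ \dots,\ k}_{g\text{-route}}.$$

The new first jump is allowed for $g'$ by (a). Each old jump now comes one turn later, and is allowed for $g'$ by (b). So this is a $g'$-route with one more jump, and Lemma 3.1 gives $r(g',k)\le r(g,k)+1$.

If $f$ is not constant, some neighbors have $f(g)\ne f(g')$. Then $k=f(g)$ is on rung $0$ of $g$ but not of $g'$, so $\Delta_q\ge1$. □

Thus Property 3.1 holds with $\Delta=1$, and Theorem 3.1 completes the proof of the Main Theorem.

### 4.2 Reaching a Constant Width

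As in Theorem 4.3 of [11], any ladder function can be capped so that its widths become constant.

**THEOREM 4.3.** *If $I_t(g)$ is a ladder function of $f$, then so is $\min(I_t(g),GS)$, and the latter equals $GS$ for $t\ge\binom n2$.*

PROOF. Capping preserves (a) because $LS\le GS$, and preserves (b) because it is monotone. Every graph is within distance $\binom n2$ of $g$. Hence, for $t\ge\binom n2$, Theorem 4.1 gives $I_t(g)\ge LS(g,t)=GS$. □

In particular, if $f$ is not constant then $GS\ge1$, so the rungs cover all integers and $q$ is finite everywhere.

## 5. APPLICATIONS

**Subgraph counting.** Let $f$ count the copies of a fixed graph, and let $I_t(g)$ be any integer-valued ladder function of $f$, such as $LS(g,t)$. By Theorem 4.3 and the Main Theorem, Algorithm 1 is $\varepsilon$-differentially private when run with the capped widths and with $\Delta=1$, $C=GS$ and $M=\binom n2$. Computing the widths efficiently is a separate problem, treated in [11].

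**Outputs without a distance.** Since the prefixing step uses no arithmetic, it applies to a query $f$ with values in any set $Y$. Let $J_t(g)\subseteq Y\times Y$ be the set of jumps allowed on turn $t$. Let $\rho(g,y)$ be the least number of allowed jumps leading from $f(g)$ to $y$, or $\infty$ if $y$ cannot be reached.

**THEOREM 5.1.** *Suppose that $(f(g'),f(g))\in J_0(g')$ and $J_t(g)\subseteq J_{t+1}(g')$ for all neighbors $g,g'$ and all $t\ge0$. Then $\rho(g',y)\le\rho(g,y)+1$ for all neighbors $g,g'$ and all $y\in Y$.*

PROOF. Write $f(g')$ in front of a route from $f(g)$ to $y$. The first hypothesis allows the new jump, and the second allows the delayed ones. □

For example, let $J_t(g)$ consist of the pairs $(f(h),f(h'))$ with $d(g,h)\le t$ and $d(h,h')\le1$. A route with $u$ jumps ends at a value that $f$ takes within distance $u$ of $g$. Conversely, the values of $f$ along any list of successive neighbors starting at $g$ form a route. So $\rho(g,y)=\min\{d(g,h):f(h)=y\}$, which is the exact inverse sensitivity of [2]. One argument therefore covers both that score and the ladder quality.

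## 6. COMPARISON OF PROOFS

**Baseline.** Here is the sum argument of [1, 4], in direct form and in our notation. If $u=r(g,k)$ is finite, then

$$
\begin{aligned}
|k-f(g')|&\le|f(g)-f(g')|+|k-f(g)|\\
&\le I_0(g')+\sum_{t=0}^{u-1}I_t(g)\\
&\le I_0(g')+\sum_{t=0}^{u-1}I_{t+1}(g')=\sum_{t=0}^{u}I_t(g'),
\end{aligned}
$$

so $r(g',k)\le u+1$. Table 2 lists what each proof uses.

**Table 2: Ingredients of the proofs of $\Delta_q\le1$**

| | Original [11] | Sum argument [1, 4] | Routes |
|---|---|---|---|
| Cases on $k$ | three, then symmetry | none | none |
| Chains of inequalities | upper and lower | one | none |
| Splitting and reindexing sums | yes | yes | no |
| Adding distances across two graphs | yes | yes | no |
| Auxiliary notion | none | none | routes (Lemma 3.1) |

**Evaluation.** The saving over [11] is large. The saving over the sum argument is modest: that proof is already a few lines, and ours is about as long once Lemma 3.1 is counted. The triangle inequality has also not vanished, since it underlies the fact about intervals in Lemma 3.1.

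Our proof is simpler in that this fact concerns a single graph and only restates how the rungs are laid out. The step that involves privacy checks each jump against one hypothesis and combines nothing. Theorem 5.1 makes the difference concrete: this step is unchanged when outputs have no distance and widths cannot be added, a setting in which the calculation above cannot be stated.

## 7. RELATED WORK

Local sensitivity at distance $t$ is due to Nissim, Raskhodnikova and Smith [9]. Scores that count the changes needed to reach an output appear in Johnson and Shmatikov [6], and are studied in general by Asi and Duchi [2] and by Muñoz Medina and Gillenwater [8].

Other authors describe privacy through nested sets of outputs. Wu, Xia and He [10] represent discretized mechanisms by layers that shift by at most one between neighbors. Durfee [3] works with upper and lower output bounds that interleave on neighboring datasets. The sets reachable in Theorem 5.1 are nested in the same way, so we make no claim to a new class of mechanisms. Routes supply a short reason why the nesting holds.

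## 8. CONCLUDING REMARKS

The ladder quality is, up to sign, the length of a shortest route, and its sensitivity bound follows by prefixing one step. Together with the usual analysis of the exponential mechanism, this proves the full privacy guarantee of the ladder framework. A natural next question is whether some sets of allowed jumps give more accurate subgraph counts than symmetric intervals while keeping shortest routes easy to compute.

## APPENDIX

## A. PROOF OF THEOREM 3.1

This argument is standard [7, 11], and is needed equally by each proof in Table 2.

PROOF. Define $W_u=2I_{u-1}(g)p^u$ for all $u\ge1$, and set $p^\infty=0$. Rung $u\ge1$ contains $2I_{u-1}(g)$ integers, so

$$Z_g:=\sum_{k\in\mathbb Z}p^{r(g,k)}=\sum_{u\ge0}W_u=W_0+\dots+W_M+W_*\in[1,\infty).$$

Since $W_*(1-p)p^i=W_{M+1+i}$, Steps 3 and 4 select each rung $u\ge0$ with probability $W_u/Z_g$. Hence each integer $k$ is returned with probability $p^{r(g,k)}/Z_g$.

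For neighbors $g,g'$, Property 3.1 gives $p^{r(g,k)}\le e^{\varepsilon/2}p^{r(g',k)}$. Exchanging the graphs and summing over $k$ gives $Z_{g'}\le e^{\varepsilon/2}Z_g$. Therefore

$$\frac{p^{r(g,k)}}{Z_g}\le e^{\varepsilon}\,\frac{p^{r(g',k)}}{Z_{g'}}.\qquad\square$$

## B. A WORKED EXAMPLE

We count triangles on four nodes $a,b,c,d$, using $I_t(g)=LS(g,t)$. Here $LS(g)$ is the largest number of common neighbors of two nodes, and $GS=2$.

1. Let $g$ have the edges $ab,bc,ac,cd,ad$. It has two triangles, and its widths are $2,2,2,\dots$.

2. Let $g'$ be $g$ without $ad$. It has one triangle, and its widths are $1,2,2,\dots$.

3. A shortest $g$-route to the output $6$ is $2,4,6$. Writing $f(g')=1$ in front gives the $g'$-route $1,2,4,6$. The bound is attained here, as $r(g,6)=2$ and $r(g',6)=3$.

4. Take $\varepsilon=2\ln2$, so that $p=1/2$. Then $Z_g=5$ and $Z_{g'}=4$. The output $6$ has probability $1/20$ under $g$ and $1/32$ under $g'$, which is within the permitted factor $e^\varepsilon=4$.
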